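\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}\,}
\begin{document}

\title{Exponentially many recovery windows in transformed affine matrix rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Transformed affine matrix rank minimization replaces the rank by the fraction function
$\sum_i a\sigma_i/(a\sigma_i+1)$ of the singular values. We study the set of parameters $a>0$ for which a
given $n\times n$ matrix of rank $T$ is the unique global minimizer. Let $T\geq2$ and $s\geq2T$. It is known
that this set is all of $(0,\infty)$ when the restricted isometry constant satisfies $\delta_s<\sqrt{1-T/s}$.
We prove that under the slightly weaker condition $\delta_s<\sqrt{1-(T-3/2)/s}$, and in sufficiently large
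dimension, recovery and failure can be prescribed on any two disjoint compact sets of parameters, while rank
minimization and nuclear-norm minimization both succeed. For $n\geq100s$, the set can have $2^{\Omega(n^2)}$
connected components under the same conditions. This is optimal up to the constant in the exponent. By
comparison, there are at most $2^{O(n)}$ components for vectors of length $n$, and at most one for a target
of rank one.
\end{abstract}

\section{Introduction}\label{sec1}
Let $X_0\in\R^{n\times n}$ have rank $T$, let $\A:\R^{n\times n}\to\R^d$ be linear, and let $b=\A(X_0)$.
The direct way to reconstruct $X_0$ from $b$ is affine matrix rank minimization,
\[
(\mathrm{AMRM})\qquad \min_X\ \rank(X)\quad \text{s.t.}\quad \A(X)=b .
\]
Its standard convex relaxation \cite{RFP} is
\[
(\mathrm{NAMRM})\qquad \min_X\ \|X\|_*\quad \text{s.t.}\quad \A(X)=b .
\]
Cui, Peng and Li \cite{CPL} studied the family of penalties
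\[
P_a(X)=\sum_{i=1}^n\rho_a(\sigma_i(X)),\qquad \rho_a(t)=\frac{at}{at+1}\quad(a>0,\ t\geq0),
\]
and the transformed problem
\[
(\mathrm{TrAMRM})\qquad \min_X\ P_a(X)\quad \text{s.t.}\quad \A(X)=b .
\]
This family joins the first two problems, because $P_a(X)/a\to\|X\|_*$ as $a\to0$ and $P_a(X)\to\rank(X)$ as
$a\to\infty$. Theorem 3 of \cite{CPL} states that, under a restricted isometry condition, (TrAMRM) recovers
$X_0$ on a window $1<a<a^*$. Its corollary gives the condition $\delta_{5T}<(3-2a^2)/(3+2a^2)$ for $a>1$.
A related result for vectors is due to Zhang and Xin \cite{ZX}.

Better sufficient conditions are known. If the nuclear norm recovers all matrices of rank at most $T$, then so
does every $P_a$. This principle is due to Gribonval and Nielsen \cite{GN} for vectors; for matrices see
\cite{MBS,Aud,YS}. Together with the sharp theorem of Cai and Zhang \cite{CZ}, it gives recovery for every
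$a>0$ as soon as
\begin{equation}\label{eq:low}
\delta_s(\A)<\sqrt{1-T/s}
\end{equation}
for some $s\geq2T$. The counterexamples in \cite{DG,CZ} show that the nuclear norm can fail beyond
(\ref{eq:low}). Large values of $a$ still work whenever $\delta_{2T}<1$. One may therefore hope that the
successful parameters continue to form a window, or a few windows, especially when (NAMRM) recovers $X_0$.
The question matters for methods that select $a$ by a search or increase it gradually \cite{MBS}.

We show that this hope fails as soon as (\ref{eq:low}) is relaxed to
\begin{equation}\label{eq:high}
\delta_s(\A)<\sqrt{1-(T-3/2)/s}.
\end{equation}
For a fixed ratio $s/T$, the two bounds have the same limit as $T\to\infty$. At the order $s=5T$ used in
\cite{CPL}, they are $\sqrt{4/5}$ and $\sqrt{4/5+3/(10T)}$. For all $T\geq2$ and $s\geq2T$, we construct
instances that satisfy (\ref{eq:high}) and are solved by both (AMRM) and (NAMRM), with either of the following
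properties.
\begin{itemize}
\item (TrAMRM) recovers $X_0$ on a prescribed compact set of parameters and fails on another prescribed compact
set, disjoint from the first. Here $n$ must be large enough (Corollary \ref{cor:any}).
\item The successful parameters form $2^{\Omega(n^2)}$ separate windows. Here any $n\geq100s$ is allowed
(Theorem \ref{thm:count}).
\end{itemize}
No instance has more than $2^{O(n^2)}$ windows, and the assumption $T\geq2$ is necessary. Diagonal instances
have only $2^{O(n)}$ windows, so the lower bound cannot be obtained by placing a vector example on the diagonal.

The closest earlier results are of three kinds. Wang, Xu and Tang \cite{WXT} showed that $\ell_p$ minimization
with $p<1$ can miss a sparse vector that $\ell_1$ minimization recovers. Thus the mere failure of monotonicity
for concave penalties is known. Mairal and Yu \cite{MY} constructed Lasso paths in $n$ variables with
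$(3^n+1)/2$ pieces; their parameter is the weight of a convex penalty. Le, Nguyen and Nguyen \cite{LNN} gave
general upper bounds for tuning the parameters of semialgebraic problems, and a lower bound for a specially
designed polynomial objective (see also \cite{NN}). Our upper bound uses the same standard algebraic tools.
Our lower bound shares with theirs the use of a discrete set of competitors, each of which is best near one
parameter value. Here, however, the objective is fixed, only the linear constraints may be chosen, and they must
satisfy (\ref{eq:high}). We know of no earlier superpolynomial lower bound on the number of recovery windows of
a concave penalty.

The construction uses the first three terms in the expansion of $P_a$ at a small matrix. On a suitable affine
space, the first term confines an auxiliary matrix to the unit ball of the operator norm. The second forces it to
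be orthogonal, and at third order the comparison with $X_0$ is decided by a quadratic polynomial in $a$.
Strassen's degeneration of matrix multiplication \cite{Str} then lets an orthogonal matrix of order $O(p)$ carry
out $p^2$ scalar multiplications to any accuracy. This is the source of the exponent $n^2$.

Section \ref{sec2} collects notation and auxiliary facts. Section \ref{sec3} contains the construction,
Section \ref{sec4} counts the windows, and Section \ref{sec5} discusses the scope of the results.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
All matrices are real. We write $\|\cdot\|$ for the operator norm, $\oplus$ for the block diagonal sum, $O(k)$
for the orthogonal group, and $t_+=\max(t,0)$. Singular values are in decreasing order, with $\sigma_i=0$ beyond
the order of the matrix. We put $m_j(X)=\sum_i\sigma_i(X)^j$ and
\[
\|H\|_{(s)}=\Big(\sum_{i\leq s}\sigma_i(H)^2\Big)^{1/2}
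=\max\{\langle H,Y\rangle:\ \rank(Y)\leq s,\ \|Y\|_F=1\}.
\]
The restricted isometry constant $\delta_s(\A)$ is the least $\delta\geq0$ such that
$(1-\delta)\|X\|_F^2\leq\|\A(X)\|_2^2\leq(1+\delta)\|X\|_F^2$ whenever $\rank(X)\leq s$.

\begin{definition}
An \emph{instance of order $n$} is a pair $(\A,X_0)$ as in Section \ref{sec1}. Its \emph{recovery set} is
\[
\G=\{a>0:\ P_a(X)>P_a(X_0)\ \text{for all}\ X\neq X_0\ \text{with}\ \A(X)=\A(X_0)\}.
\]
The connected components of $\G$ are its \emph{windows}. The instance is \emph{$(T,s)$-regular} if
$\rank(X_0)=T$, inequality (\ref{eq:high}) holds, and $X_0$ is the unique optimal solution of both (AMRM) and
(NAMRM).
\end{definition}

\subsection{Auxiliary results}
The first statement is the known result mentioned in Section \ref{sec1}. We recall its derivation.

\begin{proposition}\label{prop:low}
If $\rank(X_0)=T\geq1$, $s\geq2T$ and (\ref{eq:low}) holds, then $\G=(0,\infty)$.
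\end{proposition}
\textbf{Proof.} By \cite[Theorem 1.1]{CZ}, (NAMRM) uniquely recovers every matrix of rank at most $T$. Let
$0\neq H\in\ker\A$, with singular values $h_i$. Recovery of the rank-$T$ truncation of $H$ gives
$\sum_{i\leq T}h_i<\sum_{i>T}h_i$. Since $\rho_a(t)/t$ decreases, it follows that
$\sum_{i\leq T}\rho_a(h_i)<\sum_{i>T}\rho_a(h_i)$. The concave Mirsky inequality \cite[Theorem 1]{Aud} gives
$P_a(X-Y)\geq\sum_i|\rho_a(\sigma_i(X))-\rho_a(\sigma_i(Y))|$. Hence
\[
P_a(X_0+H)\geq P_a(X_0)-\sum_{i\leq T}\rho_a(h_i)+\sum_{i>T}\rho_a(h_i)>P_a(X_0).\tag*{$\Box$}
\]

Since $P_a$ is bounded, the existence of optimal solutions requires an argument.

\begin{lemma}\label{lem:exist}
If $\rank(X_0)=T\geq1$ and $\delta_{2T}(\A)<1$, then (TrAMRM) has an optimal solution for every $a>0$, and $\G$
contains all sufficiently large $a$.
\end{lemma}
\textbf{Proof.} The kernel contains no nonzero matrix of rank at most $2T$. By compactness there is $C>0$ with
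$\|H\|\leq C\sigma_{2T+1}(H)$ on $\ker\A$. Suppose that $X=X_0+H$ is feasible and $P_a(X)\leq P_a(X_0)$. Then
$(T+1)\rho_a(\sigma_{T+1}(X))\leq T$, so $a\sigma_{T+1}(X)\leq T$. Weyl's inequality yields
\[
\|H\|\leq C\sigma_{T+1}(X)\leq CT/a .
\]
Thus the feasible sublevel set is compact, and the minimum is attained. Put $\sigma=\sigma_T(X_0)$. For large
$a$ we have $\|H\|\leq\sigma/2$. Since $\rho_a'(t)\leq4/(a\sigma^2)$ for $t\geq\sigma/2$, keeping the first $T+1$
singular values of $X$ gives
\[
0\geq P_a(X)-P_a(X_0)\geq\Big(\frac{a}{C(T+1)}-\frac{4T}{a\sigma^2}\Big)\|H\|.
\]
For large $a$ this forces $H=0$. \hfill$\Box$

We shall build the kernel first and the linear map afterwards, as is done for one-dimensional kernels in
\cite{DG,CZ}. For a nonzero subspace $\mathcal N\subset\R^{n\times n}$, let
\[
\mu_s(\mathcal N)=\max\{\|H\|_{(s)}^2:\ H\in\mathcal N,\ \|H\|_F=1\}.
\]

\begin{lemma}\label{lem:kernel}
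If $\mu=\mu_s(\mathcal N)$, there is a linear map $\A$ with kernel $\mathcal N$ and $\delta_s(\A)\leq\mu/(2-\mu)$.
\end{lemma}
\textbf{Proof.} Let $\A$ be $\sqrt{2/(2-\mu)}$ times the orthogonal projection onto $\mathcal N^\perp$. If
$\rank(X)\leq s$ and $\|X\|_F=1$, then $\langle X,H\rangle^2\leq\mu$ for all unit $H\in\mathcal N$. Hence
$2(1-\mu)/(2-\mu)\leq\|\A(X)\|_2^2\leq2/(2-\mu)$. \hfill$\Box$

\begin{lemma}\label{lem:spread}
Let $k,s\geq1$ and $L=6k+16s$. There is a linear map $\Phi:\R^{k\times k}\to\R^{L\times L}$ with
$\|\Phi(Z)\|_F=\|Z\|_F$ and $\|\Phi(Z)\|_{(s)}\leq\frac12\|Z\|_F$ for all $Z$.
\end{lemma}
\textbf{Proof.} We use the Chevet--Gordon inequalities \cite{Gor,DS}. For a standard Gaussian $n_1\times n_2$
matrix $\Gamma$ with $n_1\geq n_2$, they state that $\mathbb E\|\Gamma\|\leq\sqrt{n_1}+\sqrt{n_2}$, that
$\mathbb E\sigma_{n_2}(\Gamma)\geq\sqrt{n_1}-\sqrt{n_2}$, and that
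\[
\mathbb E\max_{\|z\|_2=1,\ y\in\mathcal Y}\langle\Gamma z,y\rangle\leq\sqrt{n_2}+\mathbb E\max_{y\in\mathcal Y}\langle g,y\rangle
\]
for a compact set $\mathcal Y$ of unit vectors and a standard Gaussian vector $g$. Take $n_1=L^2$ and $n_2=k^2$,
and let $\mathcal Y$ consist of the unit $L\times L$ matrices of rank at most $s$. Since
$\|\cdot\|_{(s)}\leq\sqrt s\,\|\cdot\|$,
\[
2\,\mathbb E\max_{\|z\|_2=1}\|\Gamma z\|_{(s)}\leq2k+4\sqrt{sL}\leq2k+\frac L2+8s=L-k
\leq\mathbb E\sigma_{n_2}(\Gamma).
\]
So some injective $\Gamma$ satisfies $2\|H\|_{(s)}\leq\|H\|_F$ on its range. Let $\Phi$ be an isometry onto that
range. \hfill$\Box$

\section{The equivalence of (TrAMRM) and (AMRM) at prescribed parameters}\label{sec3}
In this section we prescribe the intervals on which (TrAMRM) fails. The order of the instance will depend on the
number of multiplications needed to compute their endpoints.

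\begin{definition}
A \emph{circuit} of size $N$ with $q$ inputs, $1\leq q\leq N$, is a system
\begin{equation}\label{eq:circuit}
x_e=f_e(x)g_e(x)\qquad(e=1,\dots,N),
\end{equation}
where $f_e(x)=g_e(x)=x_e$ for $e\leq q$, and $f_e,g_e$ are affine functions of $x_1,\dots,x_{e-1}$ for $e>q$.
Its solutions are the points $x(w)$ determined by $(x_1,\dots,x_q)=w\in\{0,1\}^q$. The circuit \emph{computes}
every function of $w$ that is an affine function of $x(w)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $T\geq2$, $s\geq2T$ and $p\geq2$ be integers. Suppose that a circuit of size less than $p^2$ computes
numbers $0<\alpha_w<\beta_w$, $w\in\{0,1\}^q$. Let
\[
K_-\subset\bigcup_w(\alpha_w,\beta_w),\qquad K_+\subset(0,\infty)\setminus\bigcup_w[\alpha_w,\beta_w]
\]
be compact. For every $n\geq98p+35s$ there is a $(T,s)$-regular instance of order $n$ such that
\begin{enumerate}
\item[(i)] for $a\in K_+$, the unique optimal solution of (TrAMRM) is $X_0$;
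\item[(ii)] for $a\in K_-$, (TrAMRM) has optimal solutions, and all of them have rank greater than $T$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas.

\subsection{From circuits to orthogonal matrices}
The weights in the next proof come from Strassen's degeneration of the matrix multiplication tensor to a diagonal
tensor \cite{Str}.

\begin{lemma}\label{lem:orth}
Suppose that a circuit of size at most $p^2$ computes $u_w$ and $v_w$. Let $\varepsilon>0$ and $k=7p$. There are
an affine subspace $\mathcal L\subset\R^{k\times k}$ and affine functions $u,v$ on $\mathcal L$ such that
$\{(u(Q),v(Q)):Q\in\mathcal L\cap O(k)\}$ is nonempty and is within Hausdorff distance $\varepsilon$ of
$\{(u_w,v_w):w\in\{0,1\}^q\}$.
\end{lemma}
\textbf{Proof.} Add equations $x_e=0$ until the size is $p^2$. Relabel the indices $e$ by pairs
$(i,l)\in\{1,\dots,p\}^2$, so that $x$ is a $p\times p$ matrix. Put $f_{il}=g_{il}=0$ for all other pairs of
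integers. For $t>0$, define $B(x),C(x)\in\R^{p\times2p}$ and $D(x)\in\R^{p\times p}$ by
\[
B_{ij}=t^{(j-i)^2}f_{i,j-i}(x),\qquad C_{lj}=t^{l^2-2jl}g_{j-l,l}(x),\qquad D_{il}=t^{-2il}x_{il}.
\]
These matrices are affine in $x$. Because $(j-i)^2+l^2-2jl+2il=(j-i-l)^2$, the equation $D=BC^\top$ is
equivalent to
\begin{equation}\label{eq:deform}
x_{il}=f_{il}(x)g_{il}(x)+\sum_{\substack{1\leq j\leq2p\\ j\neq i+l}}t^{(j-i-l)^2}f_{i,j-i}(x)g_{j-l,l}(x)
\quad(1\leq i,l\leq p).
\end{equation}
This system is polynomial in $(x,t)$ and reduces to (\ref{eq:circuit}) at $t=0$.

Fix $R>\max_w\|x(w)\|$. In the original ordering, the Jacobian of $(x_e-f_eg_e)_e$ at $x(w)$ is triangular with
diagonal entries $\pm1$. By the implicit function theorem, each $x(w)$ is the limit of a solution of
(\ref{eq:deform}) as $t\to0$. By compactness, all solutions with $\|x\|\leq R$ approach the set $\{x(w)\}$
uniformly. Let $u,v$ be the affine functions of $x$ that give $u_w,v_w$. We can therefore fix $t>0$ such that the
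image under $(u,v)$ of the solutions of (\ref{eq:deform}) with $\|x\|\leq R$ is within Hausdorff distance
$\varepsilon$ of $\{(u_w,v_w)\}$.

Choose $\tau>0$ such that $\tau\|[B(x),D(x)]\|\leq1$ and $\tau\|[C(x),I_p]\|\leq1$ for $\|x\|\leq R$. Let
$\mathcal L$ consist of the matrices
\[
Q=\begin{bmatrix}x/R&*\\ *&*\end{bmatrix}\oplus
\begin{bmatrix}\tau B(x)&-\tau D(x)&*&0\\ \tau C(x)&\tau I_p&0&*\\ *&*&*&*\end{bmatrix},
\]
where $x$ and the starred blocks are free. The first summand has order $2p$. The second has block rows of heights
$p,p,3p$ and block columns of widths $2p,p,p,p$. The matrix $x$ is a linear function of $Q$, so $u$ and $v$ are
affine on $\mathcal L$.

If $Q$ is orthogonal, its first summand gives $\|x\|\leq R$. Orthogonality of the first two block rows of the
second summand gives $BC^\top=D$. Conversely, suppose that $x$ satisfies these two conditions. For any matrix $S$
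with $\|S\|\leq1$, the rows of $[S,(I-SS^\top)^{1/2}]$ are orthonormal. Use this to fill the star in each of the
three partly specified block rows. The two such block rows in the second summand are orthogonal to each other,
since $BC^\top=D$. Completing the rows to orthonormal bases gives an orthogonal $Q\in\mathcal L$ with the given
$x$. \hfill$\Box$

\subsection{From orthogonal matrices to (TrAMRM)}

\begin{lemma}\label{lem:transfer}
Let $T\geq2$, $s\geq2T$ and $n\geq14k+35s$. Let $\mathcal L\subset\R^{k\times k}$ be an affine subspace with
$\mathcal Q=\mathcal L\cap O(k)\neq\emptyset$. Let $u,v$ be affine functions on $\mathcal L$ with $v>0$ on
$\mathcal Q$, and put
\[
\psi(a)=\min_{Q\in\mathcal Q}\big(a^2-u(Q)a+v(Q)\big).
\]
Let $K_+,K_-\subset(0,\infty)$ be compact, with $\psi>0$ on $K_+$ and $\psi<0$ on $K_-$. Then there is a
$(T,s)$-regular instance of order $n$ that satisfies (i) and (ii) of Theorem \ref{thm:main}.
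\end{lemma}
\textbf{Proof.} We use two small parameters. The first, $\eta$, is fixed in Step 3. The second, $\ell$, is then
taken sufficiently small. Put
\[
r=T-1,\qquad M_*=s-r+\sqrt{s(s-r)},\qquad M=\lceil M_*\rceil,
\]
so that $1\leq r<s-r<M\leq2s$. Fix $Q_0\in\mathcal Q$ and consider the linear space
\[
\mathcal V=\{(\theta,\theta Q_0+W):\ \theta\in\R,\ W\in\mathcal L-Q_0\}.
\]
Its elements are written $z=(\theta,Z)$, with norm $|z|=|\theta|+\|Z\|$. Its section $\theta=1$ is
$\{1\}\times\mathcal L$, so $u$ and $v$ extend to linear functions on $\mathcal V$. Let
$\mathcal M=\{1\}\times\mathcal Q$.

\medskip\noindent\emph{Step 1: matching two moments.}
For a square matrix $Z$ of order $m$, the symmetric matrix
\[
J(\theta,Z)=\begin{bmatrix}\theta I_m&Z\\ Z^\top&\theta I_m\end{bmatrix}
\]
has eigenvalues $\theta\pm\sigma_i(Z)$. The traces of its first three powers are $2m\theta$,
$2m\theta^2+2\|Z\|_F^2$ and $2m\theta^3+6\theta\|Z\|_F^2$. With $\Phi$ from Lemma \ref{lem:spread}, put
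\[
E(z)=J(\theta,Z)\oplus2J(k\theta,\Phi(Z)).
\]
On $\mathcal M$ we have $\|\Phi(Z)\|\leq\|Z\|_F=\sqrt k\leq k$. So $E(z)$ is positive semidefinite there, and the
numbers $e_j=\tr E(z)^j$, $j=1,2,3$, do not depend on $z\in\mathcal M$. On all of $\mathcal V$,
\[
\tr E(z)=e_1\theta,\qquad \tr E(z)^2=e_2\theta^2+10(\|Z\|_F^2-k\theta^2).
\]
For $0<\eta\leq1$, define
\[
y=\frac{r-\eta(1+e_1)}{M},\qquad \xi=\frac{r-My^2-\eta^2(1+e_2)}{2\eta},
\]
\[
Y(z)=(\xi+\eta\theta)\oplus y\theta I_M\oplus(1-\theta)I_r\oplus\eta E(z).
\]
With $\kappa=r+My^2+\eta^2(1+e_2)\geq1$, direct calculation gives
\begin{equation}\label{eq:moments}
\tr Y(z)=\xi+r,\qquad \tr Y(z)^2=\tr Y(0)^2-\pi(z),
\end{equation}
where
\begin{equation}\label{eq:pi}
\pi(z)=\kappa\theta(1-\theta)+10\eta^2\sum_{i=1}^k\big(\theta^2-\sigma_i(Z)^2\big).
\end{equation}
As $\eta\to0$, we have $y\to r/M$ and $2\xi\eta\to r(1-r/M)>0$. Thus $\xi>y>0$ and $3\xi^2\eta>r$ for small
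$\eta$. Then $Y(0)$ is positive semidefinite of rank $T$. For $z\in\mathcal M$, the matrix $Y(z)$ is positive
semidefinite and
\begin{equation}\label{eq:c}
m_3(Y(z))-m_3(Y(0))=(\xi+\eta)^3-\xi^3+My^3+\eta^3e_3-r=:c>0.
\end{equation}

\medskip\noindent\emph{Step 2: the instance.}
Put $\gamma=c/(2(\xi+\eta-y))$ and $v_0=\min_{\mathcal Q}v>0$. For $0<\ell\leq1$, define
\begin{align*}
Y_\ell(z)={}&\big(\xi+\eta\theta+\ell\gamma u(z)\big)\oplus\Big(y\theta-\frac{\ell\gamma u(z)}{M}\Big)I_M
\oplus(1-\theta)I_r\oplus\eta E(z)\\
&\oplus\big(\ell^2cv_0\theta\big)\oplus\big(\ell^2c(v(z)-v_0\theta)\big).
\end{align*}
Its order is $T+M+2+14k+32s\leq14k+35s$, and we pad it with zeros to order $n$. The map
$z\mapsto Y_\ell(z)-Y_\ell(0)$ is linear and injective. Let $\mathcal N$ be its range, let $\A$ be given by
Lemma \ref{lem:kernel}, and put $X_0=\ell Y_\ell(0)$. Then $\rank(X_0)=T$, and the feasible matrices are exactly
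$\ell Y_\ell(z)$, $z\in\mathcal V$.

\medskip\noindent\emph{Step 3: the restricted isometry constant.}
Substitute $z=(\theta,\theta Q_0+W/\eta)$, and regard $Y_\ell(z)-Y_\ell(0)$ as a linear map of $(\theta,W)$.
Letting first $\ell\to0$ and then $\eta\to0$, we obtain the injective map
\[
H(\theta,W)=0\oplus\frac{r\theta}{M}I_M\oplus(-\theta I_r)\oplus E(0,W)\oplus0 .
\]
Note that $\|H_1\oplus H_2\|_{(s)}^2\leq\|H_1\|_{(s)}^2+\|H_2\|_{(s)}^2$. By Lemma \ref{lem:spread},
\[
\|E(0,W)\|_{(s)}^2\leq2\|W\|_F^2+8\|\Phi(W)\|_{(s)}^2\leq4\|W\|_F^2=\tfrac25\|E(0,W)\|_F^2.
\]
In $(r/M)I_M\oplus(-I_r)$, the fraction of the squared Frobenius norm outside the $s$ largest singular values is
\[
\lambda=\lambda(M)=\frac{M-s+r}{M}\cdot\frac{r}{M+r}<\frac12 .
\]
Hence the range of $H$ has $\mu_s\leq1-\lambda$, and therefore $\mu_s/(2-\mu_s)\leq(1-\lambda)/(1+\lambda)$.

At $M_*$, the same formula gives
\[
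\lambda_*:=\lambda(M_*)=\frac{\sqrt s-\sqrt{s-r}}{\sqrt s+\sqrt{s-r}},\qquad
\frac{4\lambda_*}{(1+\lambda_*)^2}=\frac rs .
\]
The first factor of $\lambda(M)$ increases with $M$, so
$\lambda\geq\lambda_*(M_*+r)/(M+r)>(1-1/s)\lambda_*$. Since $4t/(1+t)^2$ increases on $[0,1]$,
\[
1-\Big(\frac{1-\lambda}{1+\lambda}\Big)^2=\frac{4\lambda}{(1+\lambda)^2}
>\Big(1-\frac1s\Big)\frac rs>\frac{T-3/2}{s}.
\]
The quantity $\mu_s$ of the range depends continuously on an injective linear map. We can therefore fix $\eta$,
small enough for Step 1, such that (\ref{eq:high}) holds for all sufficiently small $\ell$. In particular
$\delta_{2T}(\A)<1$. Every feasible matrix other than $X_0$ then has rank greater than $T$, so $X_0$ is the unique
optimal solution of (AMRM).

\medskip\noindent\emph{Step 4: the nuclear norm.}
Write $\Delta_j(z)=m_j(Y_\ell(z))-m_j(Y_\ell(0))$ and
\[
\nu(z)=(\theta-1)_++(\|Z\|-\theta)_+ .
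\]
The first four summands of $Y_\ell(z)$ have total trace $\xi+r=m_1(Y_\ell(0))$. Their eigenvalues include
$1-\theta$ and $\eta(\theta-\|Z\|)$. The nuclear norm of a symmetric matrix is its trace plus twice the sum of the
absolute values of its negative eigenvalues. Hence
\begin{equation}\label{eq:D1}
\Delta_1(z)\geq2\eta\nu(z)+\ell^2c\big(v_0|\theta|+|v(z)-v_0\theta|\big)\geq2\eta\nu(z)+\ell^2cv(z).
\end{equation}
The middle expression is positive for $z\neq0$. So $X_0$ is the unique optimal solution of (NAMRM), and the
instance is $(T,s)$-regular. For small $\ell$, the matrix $Y_\ell(z)$ is positive semidefinite on $\mathcal M$,
which gives
\begin{equation}\label{eq:D1eq}
\Delta_1(z)=\ell^2cv(z)\qquad(z\in\mathcal M).
\end{equation}

\medskip\noindent\emph{Step 5: expansion of the penalty.}
For $a\in K=K_+\cup K_-$, put
\[
F_\ell(a,z)=P_a(\ell Y_\ell(z))-P_a(X_0).
\]
Let $R=2(\xi+r)/\eta>2$, and take $\ell$ so small that $2a\ell(\xi+r)<1$ on $K$. We have
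$\|Y_\ell(z)\|\geq\eta\|J(\theta,Z)\|=\eta|z|$. So, for $|z|\geq R$,
\begin{equation}\label{eq:far}
P_a(\ell Y_\ell(z))\geq\rho_a(2\ell(\xi+r))>a\ell(\xi+r)\geq P_a(X_0).
\end{equation}
It remains to consider the ball $\mathcal B=\{z\in\mathcal V:|z|\leq R\}$, which contains $\mathcal M$. All
constants below are independent of $\ell$, of $a\in K$ and of $z\in\mathcal B$.

Let $h(z)=m_3(Y(z))-m_3(Y(0))$. Singular values are Lipschitz functions of the matrix, so $h$ is continuous,
$h(z)=O(|z|)$, and
\[
\Delta_3(z)=h(z)+O(\ell|z|).
\]
From (\ref{eq:moments}),
\[
\Delta_2(z)=-\pi(z)+2\ell\gamma u(z)(\xi+\eta\theta-y\theta)+O(\ell^2|z|).
\]
Next we use the identity
\[
\rho_a(\ell t)=\ell at-(\ell at)^2+(\ell at)^3-(\ell a)^4\frac{t^4}{1+\ell at}.
\]
The derivative of the last fraction with respect to $t\geq0$ lies in $[0,4t^3]$. Consequently
\begin{equation}\label{eq:expand}
F_\ell(a,z)=\ell a\Delta_1(z)-\ell^2a^2\Delta_2(z)+\ell^3a^3\Delta_3(z)+O(\ell^4|z|).
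\end{equation}
Define the continuous function
\[
\Psi(a,z)=acv(z)-2a^2\gamma u(z)(\xi+\eta\theta-y\theta)+a^3h(z),
\]
which is $O(|z|)$. By (\ref{eq:c}) and the choice of $\gamma$,
\begin{equation}\label{eq:Psi}
\Psi(a,z)=ca\big(a^2-u(z)a+v(z)\big)\qquad(z\in\mathcal M).
\end{equation}
Substituting (\ref{eq:D1}) and (\ref{eq:D1eq}) into (\ref{eq:expand}), we obtain
\begin{align}
F_\ell(a,z)&\geq2\eta\ell a\nu(z)+\ell^2a^2\pi(z)+\ell^3\Psi(a,z)-C_1\ell^4|z| &&(z\in\mathcal B),\label{eq:lower}\\
F_\ell(a,z)&=\ell^3\Psi(a,z)+O(\ell^4) &&(z\in\mathcal M).\label{eq:onM}
\end{align}

\medskip\noindent\emph{Step 6: failure on $K_-$.}
By (\ref{eq:Psi}) and (\ref{eq:onM}),
\[
\min_{z\in\mathcal M}F_\ell(a,z)=\ell^3ca\psi(a)+O(\ell^4).
\]
As $\psi$ is continuous, this is negative on all of $K_-$ for small $\ell$. So $X_0$ is not optimal there. Optimal
solutions exist by Lemma \ref{lem:exist}, and their rank exceeds $T$ by Step 3. This proves (ii).

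\medskip\noindent\emph{Step 7: recovery on $K_+$.}
Let $\bar\pi$ be obtained from (\ref{eq:pi}) by taking the absolute value of every term, and put
$\omega=\nu+\bar\pi$. Each of $(\theta-1)_+$, $(-\theta)_+$ and $(\sigma_i(Z)-|\theta|)_+$ is at most $\nu(z)$.
Therefore $\bar\pi-\pi\leq C_2\nu$ on $\mathcal B$. Once $\ell a(1+C_2)\leq2\eta$ on $K$, inequality
(\ref{eq:lower}) implies
\begin{equation}\label{eq:final}
F_\ell(a,z)\geq\ell^2a^2\omega(z)+\ell^3\Psi(a,z)-C_1\ell^4|z|.
\end{equation}
The continuous function $\omega\geq0$ vanishes exactly on $\{0\}\cup\mathcal M$. Moreover, if $|\theta|\leq1/2$,
then $|\theta|\leq2\bar\pi(z)$, and so
\begin{equation}\label{eq:origin}
|z|\leq2|\theta|+\nu(z)\leq4\omega(z).
\end{equation}

By (\ref{eq:Psi}) and compactness, there are $c_1>0$ and a relatively open set $\mathcal U\subset\mathcal B$
containing $\mathcal M$ such that $\Psi\geq c_1$ on $K_+\times\mathcal U$. There (\ref{eq:final}) gives
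$F_\ell\geq c_1\ell^3-C_1R\ell^4$.

On the compact set $\{z\in\mathcal B\setminus\mathcal U:|\theta|\geq1/2\}$, the function $\omega$ has no zero.
Together with (\ref{eq:origin}), this gives $\omega(z)\geq c_2|z|$ on $\mathcal B\setminus\mathcal U$ for some
$c_2>0$. There (\ref{eq:final}) gives $F_\ell\geq(c_2a^2\ell^2-C_3\ell^3)|z|$.

For small $\ell$, these two bounds and (\ref{eq:far}) show that $F_\ell(a,z)>0$ for all $a\in K_+$ and all
$z\neq0$. This proves (i). \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:main}.} With one more equation, the circuit computes $u_w=\alpha_w+\beta_w$ and
$v_w=\alpha_w\beta_w>0$. Its size is then at most $p^2$. The continuous function
\[
\psi_0(a)=\min_w\,(a^2-u_wa+v_w)=\min_w\,(a-\alpha_w)(a-\beta_w)
\]
is positive on $K_+$ and negative on $K_-$. Lemma \ref{lem:orth} provides $\mathcal L,u,v$ with $k=7p$ and
$|\psi(a)-\psi_0(a)|\leq\varepsilon(1+a)$. For small $\varepsilon$ we thus have $\psi>0$ on $K_+$, $\psi<0$ on
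$K_-$, and $v>0$ on $\mathcal Q$. Lemma \ref{lem:transfer} applies, since $14k=98p$. \hfill$\Box$

\begin{corollary}\label{cor:any}
Let $T\geq2$ and $s\geq2T$, and let $K_+,K_-\subset(0,\infty)$ be disjoint compact sets. For all sufficiently
large $n$, there is a $(T,s)$-regular instance of order $n$ that satisfies (i) and (ii) of Theorem \ref{thm:main}.
\end{corollary}
\textbf{Proof.} Cover $K_-$ by $2^q$ bounded open intervals, $q\geq1$, whose closures lie in
$(0,\infty)\setminus K_+$. Repetitions are allowed. A circuit of size $2^q-1$ produces all nonconstant multilinear
monomials in $w$. It therefore computes every function on $\{0,1\}^q$, including the endpoints. \hfill$\Box$

\section{The number of recovery windows}\label{sec4}
A circuit that consists only of inputs already describes exponentially many intervals. We show that this gives the
largest possible number of windows, up to the constant in the exponent.

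\begin{theorem}\label{thm:count}
Put $c_0=10^{-5}$.
\begin{enumerate}
\item[(a)] If $T\geq2$, $s\geq2T$ and $n\geq100s$, then some $(T,s)$-regular instance of order $n$ has more than
$2^{c_0n^2}$ windows that meet $[1,2]$.
\item[(b)] Every instance of order $n$ has at most $2^{37n^2}$ windows. If all feasible matrices are diagonal, it
has at most $17^{4n+4}$ windows.
\item[(c)] If $\rank(X_0)=1$, then $\G$ is empty or is an interval unbounded above.
\end{enumerate}
\end{theorem}
\textbf{Proof.} (a) Let $p=\lfloor(n-35s)/98\rfloor$ and $q=p^2-1$. Since $n\geq100s\geq400$, we have $p\geq2$ and
$p\geq0.65n/98-1\geq n/250$. Thus $q\geq3p^2/4\geq c_0n^2$. Put $j(w)=\sum_{e=1}^q2^{e-1}w_e$. The circuit of size
$q$ with $q$ inputs computes
\begin{equation}\label{eq:grid}
\alpha_w=1+2^{-q}\big(j(w)+\tfrac14\big),\qquad \beta_w=1+2^{-q}\big(j(w)+\tfrac34\big).
\end{equation}
Apply Theorem \ref{thm:main} with $K_+=\{1+2^{-q}j:j=0,\dots,2^q\}$, and with $K_-$ the set of midpoints
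$a_w=(\alpha_w+\beta_w)/2$. The two sets interlace, so the $2^q+1$ points of $K_+$ lie in different windows.

(b) By Milnor's theorem \cite{Mil}, an algebraic subset of $\R^N$ defined by polynomials of degree at most $D$ has
at most $D(2D-1)^{N-1}$ connected components. Take as variables $a\in\R$, $U,V\in\R^{n\times n}$, $t,y,y'\in\R^n$
and $\zeta\in\R^3$. Abbreviate $X=U\,\mathrm{Diag}(t_1^2,\dots,t_n^2)V^\top$, and consider the equations
\begin{gather*}
U^\top U=V^\top V=I_n,\qquad \A(X)=b,\qquad \zeta_1\|X-X_0\|_F^2=1,\qquad a\zeta_2^2=1,\\
y_i(1+at_i^2)=1,\qquad y_i'(1+a\sigma_i(X_0))=1\qquad(1\leq i\leq n),\\
\textstyle\sum_i(y_i-y_i')=\zeta_3^2 .
\end{gather*}
They have degree at most $9$, and there are $N=2n^2+3n+4\leq9n^2$ variables. On the solution set,
$\sum_i(y_i-y_i')=P_a(X_0)-P_a(X)$. The projection of this set to the $a$-axis is therefore exactly
$(0,\infty)\setminus\G$. So the complement of $\G$ is a union of at most $9\cdot17^{N-1}$ intervals, and $\G$ has
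at most $17^N\leq2^{37n^2}$ components. In the diagonal case we may take $V=I_n$ and $U$ diagonal, which leaves
$4n+4$ variables.

(c) Let $\sigma=\sigma_1(X_0)$, and suppose that $X\neq X_0$ is feasible with $P_a(X)\leq\rho_a(\sigma)$. Then all
singular values of $X$ are at most $\sigma$. For $0\leq t\leq\sigma$, the ratio
\[
\frac{\rho_a(t)}{\rho_a(\sigma)}=\frac t\sigma\cdot\frac{1+a\sigma}{1+at}
\]
is nondecreasing in $a$. Hence $P_{a'}(X)\leq P_{a'}(X_0)$ for all $0<a'\leq a$. \hfill$\Box$

The parameter is often chosen by testing it on instances with known answers. The relevant measure of complexity is
the Vapnik--Chervonenkis dimension. This is the largest number $D$ of instances, with recovery sets
$\G_1,\dots,\G_D$, such that every subset of $\{1,\dots,D\}$ equals $\{e:a\in\G_e\}$ for some $a>0$. Although $a$
is a single number, this dimension is of the order of the number of matrix entries.

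\begin{corollary}\label{cor:vc}
Let $T\geq2$, $s\geq2T$ and $n\geq100s$. The Vapnik--Chervonenkis dimension of exact recovery by (TrAMRM) is
$\Theta(n^2)$, with absolute constants, both on all instances of order $n$ and on the $(T,s)$-regular ones.
\end{corollary}
\textbf{Proof.} By Theorem \ref{thm:count}(b), the windows of $D$ instances have at most $D2^{37n^2+1}$ endpoints.
Hence $2^D\leq D2^{37n^2+2}+1$, and $D=O(n^2)$.

For the lower bound, keep $q$ and $a_w$ from the proof of part (a). For $e=1,\dots,q$, add $2w_e$ to both
endpoints in (\ref{eq:grid}). They remain affine in $w$, and the intervals with $w_e=1$ move into $[3,4]$. Apply
Theorem \ref{thm:main} with $K_+=\{a_w:w_e=1\}$ and $K_-=\{a_w:w_e=0\}$. The resulting $q$ instances satisfy
$\{e:a_w\in\G_e\}=\{e:w_e=1\}$ for every $w$. \hfill$\Box$

The instances above use on the order of $n^2$ measurements. With few measurements, the same construction gives a
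smaller exponent.

\begin{corollary}\label{cor:few}
Let $T\geq2$, $s\geq2T$ and $n\geq n_0\geq100s$. There is a $(T,s)$-regular instance of order $n$ with
$d=O(n_0n)$ measurements and more than $2^{c_0n_0^2}$ windows. In particular, for $s=2T$ and $n\geq200T$, there can
be $2^{\Omega(T^2)}$ windows with $O(Tn)$ measurements.
\end{corollary}
\textbf{Proof.} Split $X$ into four blocks, with $X_{11}$ of order $n_0$. On $X_{11}$ use the instance of
Theorem \ref{thm:count}(a), and extend its target by zeros. Measure all entries of $X_{12}$ and $X_{21}$. On
$X_{22}$ use a map with $\delta_s\leq1/2$ and $O(sn)$ measurements, which exists by \cite[Theorem 2.3]{CP}. Every
block has rank at most $\rank(X)$, and the bound in (\ref{eq:high}) exceeds $1/2$, so (\ref{eq:high}) is
preserved. Feasible matrices are block diagonal. The rank, the nuclear norm and $P_a$ are additive over the two
blocks, and $X_{22}=0$ is feasible. Thus regularity and the recovery set are unchanged. \hfill$\Box$

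\section{Conclusions}\label{sec5}
Under (\ref{eq:low}), the recovery window of Cui, Peng and Li extends to all $a>0$. For $T\geq2$, $s\geq2T$ and
$n\geq100s$, relaxing this condition to (\ref{eq:high}) raises the largest possible number of windows from one to
$2^{\Theta(n^2)}$, even among instances that the nuclear norm solves. In sufficiently large dimension, success at
finitely many tested parameters then implies nothing about any other given parameter.

These are worst-case statements about global minimizers. In the examples, $a\|X_0\|$ is small on the prescribed
sets, and the differences between competing objective values are very small. We make no claim about random
instances or about the iterates of a particular local algorithm. For fixed $T$ and $s$, the exact restricted
isometry constant at which a second window can appear lies between the bounds (\ref{eq:low}) and (\ref{eq:high}),
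and we have not determined it.

\end{document}
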